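\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{Undecidability of global stability for neural networks of width two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By \cite{BBKPT,BBKT}, global asymptotic stability of continuous piecewise affine maps, or equivalently of iterated ReLU networks, is decidable in dimension one and undecidable in dimension three. We settle the case left open there and show that it is undecidable in the plane. This holds even for invertible leaky ReLU networks with two neurons per layer, whose slopes are counted among the parameters. Width two is the smallest possible. In fact, the stable networks cannot be recursively enumerated, so some of them have no neural Lyapunov function of ReLU type. Global convergence and mortality of continuous piecewise affine maps of the plane are undecidable as well.
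\end{abstract}

\section{Introduction}

A neural network $F$ with equally many inputs and outputs defines a dynamical system $z_{k+1}=F(z_k)$. Examples are recurrent networks without input, plants with a neural controller, and autoencoders used as associative memories \cite{RBU}. The basic question about such a system is whether the basin of attraction of a given equilibrium is the whole space. For ReLU or leaky ReLU activations, $F$ is continuous and piecewise affine, and every such map is a ReLU network \cite{Arora}. The algorithmic study of this question for networks goes back to Sontag \cite{Sontag}.

Piecewise affine maps of the plane can simulate Turing machines \cite{Moore,KCG}, so questions about a single orbit are undecidable. Stability is different, since it also concerns initial points that encode no computation. A discontinuous map can send these points to the origin, and stability is undecidable for such maps in dimension two \cite{BBKPT}. A continuous map has to interpolate, which creates new orbits. In \cite{BBKT}, these orbits are controlled with the help of a third coordinate, and undecidability is obtained for continuous maps in dimension three. For continuous maps in dimension one the problem is decidable \cite{BBKPT}. The continuous planar case was left open and, to our knowledge, has remained so. Maps of the integer lattice, where continuity plays no role, are treated in \cite{BenAmram}.

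A more recent line of research asks at which width the verification of networks becomes hard. For ReLU networks of width four, verification is NP-complete \cite{BCCW}, and it is undecidable when the network is iterated \cite{BCW}. These results concern prescribed initial and target sets.

We consider networks of width two with invertible weight matrices and leaky ReLU activations. They are homeomorphisms of the plane, so they can neither fold the plane nor merge two orbits. We do not simulate a machine. Instead, we let every orbit circle the origin. During one revolution the network inspects the digits of the radius and of its square. The radius decreases unless these digits encode a solution of a given Diophantine equation. Our results are as follows.
\begin{itemize}
\item Theorem \ref{main} shows that global asymptotic stability and global convergence are undecidable for these networks. This settles the planar case of both problems. By Remark \ref{widthone}, the width cannot be reduced.
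\item Theorem \ref{reduction} gives the underlying reduction from Hilbert's tenth problem.
\item Theorem \ref{mortal} shows that mortality is undecidable for continuous piecewise affine maps of the plane. It also shows that global stability stays undecidable when local stability is promised.
\item Corollary \ref{lyap} shows that some globally asymptotically stable network of width two has no semialgebraic Lyapunov function.
\end{itemize}

\subsection{Notation}

For $t\in\R$ let $t_+=\max\{t,0\}$, and let $\fr{t}$ be the number in $[-1/2,1/2)$ congruent to $t$ modulo $1$. We write $\|\cdot\|$ for the maximum norm, and $f\asymp g$ if $f/g$ lies between two positive constants. A map is \textbf{PL} if it is continuous and is affine on each of finitely many polyhedra that cover its domain, with all data rational. It is \textbf{homogeneous} if $f(tz)=tf(z)$ for $t\ge0$. A PL map that fixes the origin agrees with a homogeneous one near the origin. First-order statements about given PL maps are decidable \cite{Tarski}.

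For rational $a\in(0,1]$ let $\phi_a(t)=\max\{t,at\}$. Let $\NN$ be the set of networks
\[
F=\alpha_k\circ\Phi_{k-1}\circ\alpha_{k-1}\circ\dots\circ\Phi_1\circ\alpha_1,
\qquad \Phi_j(x,y)=(\phi_{a_j}(x),\phi_{b_j}(y)),
\]
where the $\alpha_j$ are invertible rational affine maps of $\R^2$. Thus each neuron has its own slope, as in \cite{He}. Since $\phi_a^{-1}(t)=-\phi_a(-t)/a$, the maps computed by these networks form a group of PL homeomorphisms, also denoted by $\NN$. Let $\NN_0$ consist of the networks with $F(0)=0$.

\begin{definition}
A map $F$ with $F(0)=0$ is \textbf{globally convergent} if $F^k(z)\to0$ for every $z$. It is \textbf{globally asymptotically stable} if, in addition, for every $\varepsilon>0$ all orbits that start close enough to $0$ stay within distance $\varepsilon$ of $0$. It is \textbf{mortal} if every orbit reaches $0$.
\end{definition}

\section{Global stability in the plane}

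\begin{theorem}\label{main}
Suppose that $\mathcal C\subset\NN_0$ contains every globally asymptotically stable network in $\NN_0$ and no network with a nonzero periodic point. Then $\mathcal C$ is not recursively enumerable.

In particular, global asymptotic stability and global convergence are undecidable for $\NN_0$, for ReLU networks $\R^2\to\R^2$ of width four, and for PL maps of the plane.
\end{theorem}

\begin{theorem}\label{reduction}
Given a polynomial $P$ with integer coefficients, a rational $c\in(0,1/200]$ and integers $m,L\ge2$, one can compute a network $F\in\NN_0$ with the following properties.
\begin{enumerate}
\item[(a)] If $P$ has an integer zero, then $F$ has a nonzero periodic point for every choice of $c,m,L$.
\item[(b)] Otherwise, $F$ is globally asymptotically stable for some choice of $c,m,L$.
\end{enumerate}
\end{theorem}

Three ingredients of the proof have predecessors. Storing several unknowns as digits of one number, and reading their products from a power of that number, is a standard device for Diophantine equations \cite{Jones}. Charging every error to a quantity that cannot be replenished is familiar from lossy counter machines \cite{Mayr}. The transfer maps below are planar analogues of an invariant of Mather \cite{Mather}.

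\subsection{Maps computed at width two}

\begin{lemma}\label{factor}
The group $\NN$ contains
\begin{enumerate}
\item[(a)] every PL homeomorphism of $\R^2$ that maps each line parallel to a fixed nonzero rational vector increasingly onto itself;
\item[(b)] every orientation-preserving homogeneous PL homeomorphism of $\R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For rational $a>0$, the map $(x,y)\mapsto(x+(a-1)x_+,y)$ belongs to $\NN$. The map $E_b(x,y)=(x,y)+(y-t)_+(b,1)$ is affinely conjugate to it with $a=2$, and $E_0^{-1}E_b(x,y)=(x+b(y-t)_+,y)$. Hence, for every PL function $\psi$, the group $\NN$ contains $(x,y)\mapsto(x+\psi(y),y)$. By conjugation it also contains
\[
B_{\psi,a}(x,y)=\bigl(x+(a-1)(x-\psi(y))_+,\,y\bigr).
\]

(a) After a linear conjugation, the map is $f(x,y)=(g(x,y),y)$. Extend the non-horizontal edges of its pieces to lines, add the line $x=0$, and sort these lines at each level $y$. This gives PL functions $\psi_1\le\dots\le\psi_k$ of $y$ such that $g(\cdot,y)$ is affine between them and beyond them.

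On the set $\{\psi_i<\psi_{i+1}\}$, the slope between $\psi_i$ and $\psi_{i+1}$ is continuous in $y$ and takes finitely many values. It is therefore constant on each of the finitely many components of this set. Insert further functions that pass from $\psi_i$ to $\psi_{i+1}$ on one component at a time. Then the slope between consecutive functions is a constant $a_i>0$. The two outer slopes $a_0,a_k$ are constant by the same continuity argument. Now $f\circ B_{\psi_k,a_k/a_{k-1}}^{-1}$ has the same form with $\psi_k$ removed. By induction we arrive at a map $(a_0x+\psi(y),y)$, which lies in $\NN$.

(b) Call a cyclic list of $k$ nonzero vectors a \emph{fan} if the counterclockwise angles between consecutive vectors lie in $(0,\pi)$ and sum to $2\pi$. In polar coordinates one sees that the fans form a connected open subset of $\R^{2k}$. The given map is linear on the sectors of some rational fan and takes it to another rational fan. Join these two by a finite chain of rational fans in which neighbours differ in a single vector. The sectorwise linear homeomorphism between two neighbours moves all points parallel to one rational vector and preserves orientation. So (a) applies to it.
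\end{proof}

\subsection{Gates}

Let $H=\{(x,y):y>0\}$ and $S(x,y)=(x+y,y)$. We call $y$ the \emph{height} and $x/y$ the \emph{direction} of a point of $H$. Let $W[a,b]$ be the closed wedge of directions between $a$ and $b$. A point of the cylinder $H/S$ is written $(s,y)$, where $s=\fr{x/y}$ is its \emph{phase}. We call $u=sy$ its \emph{offset}.

\begin{definition}
A \textbf{gate} is a map $G=S\circ M$, where $M\in\NN$ is the identity outside some wedge $W[-\omega,\omega]$, such that for every $z\in H$ the direction of $G^k(z)$ is strictly increasing in $k$ and tends to $\pm\infty$ as $k\to\pm\infty$.
\end{definition}

An orbit of a gate in $H$ is called a \emph{passage}. Far to the left it is an orbit $(s,y)$ of $S$, and far to the right it is an orbit $(s',y')$ of $S$. The \emph{transfer map} $\widehat G(s,y)=(s',y')$ is a homeomorphism of $H/S$, since it is bijective and is locally given by a fixed power of $G$.

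Gates can be concatenated. To do so, conjugate the maps $M$ by powers of $S$ so that their wedges lie far apart, in the desired order, and compose them. The transfer maps are then composed in that order. With $\iota(x,y)=(-x,y)$, the \emph{mirror} $G^*=\iota G^{-1}\iota$ is also a gate, and
\begin{equation}\label{mirror}
\widehat{G^*}(s,y)=(s',y')\quad\Longleftrightarrow\quad\widehat G(-s',y')=(-s,y).
\end{equation}

Near the origin a gate is homogeneous, so by compactness it raises directions there by at least a fixed positive amount. Hence a passage of small height crosses the wedge in a bounded number of steps, each of which changes the height by a bounded factor. With the continuity of $\widehat G$, this gives for every $y_*$ a constant $C$ such that
\begin{equation}\label{low}
y'\le Cy\qquad\text{whenever } y\le y_*.
\end{equation}

\begin{lemma}\label{close}
From a gate $G$ one can compute $F\in\NN_0$ with the following properties. If $\widehat G$ has a fixed point, then $F$ has a nonzero periodic point. If $\widehat G$ strictly lowers the height of every point, then $F$ is globally asymptotically stable.
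\end{lemma}

\begin{proof}
Choose an integer $\Omega\ge\omega+2$. For each $t>0$, let $R$ move the points of the rectangle $\max\{|x|/\Omega,|y|\}=t$ clockwise along it by the arc length $t$, and let $R(0)=0$. Then $R\in\NN$ by Lemma \ref{factor}(b), and $R=S$ on $W[-\Omega,\Omega-1]$. Put $F=R\circ M$. A network for this explicit PL map can be found by exhaustive search.

Let $\Delta\subset H$ be the set of directions in $[-\Omega,1-\Omega)$, identified with $H/S$. Every nonzero orbit of $F$ visits $\Delta$ infinitely often. The perimeter of the rectangle is an integer multiple of $t$, so the way round from the exit of the gate to $\Delta$ preserves phase and height. Thus the first return map to $\Delta$ is $\widehat G$. This proves the first claim.

Suppose that $\widehat G$ lowers every height. Along an orbit of $\widehat G$ the heights decrease to a limit. If the limit were positive, the orbit would have an accumulation point whose height is not lowered. So the limit is $0$. As in the proof of (\ref{low}), every nonzero orbit of $F$ that starts near the origin makes its next visit to $\Delta$ within a bounded number of steps. Since $F$ is Lipschitz, both convergence and stability follow.
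\end{proof}

\paragraph{Short gates.}
If $M\in\NN$ is the identity outside a wedge $W[a,a+1]$, then $S\circ M$ is a gate whose transfer map is $M$ on that wedge. Two gates of this kind come from Lemma \ref{factor}(b). In both, $M$ is interpolated linearly on the two remaining wedges.
\begin{itemize}
\item The \emph{scaler} by a rational $\theta>0$ multiplies by $\theta$ on $W[-\frac14,\frac14]$ and is the identity outside $W[-\frac12,\frac12]$.
\item The \emph{guard} divides by $m$ on $W[2c,1-2c]$ and is the identity outside $W[c,1-c]$.
\end{itemize}
A guard never raises the height. It acts trivially if $|s|\le c$, and it divides the height by $m$ if $|s|\ge2c$. If $|s|\le2c$, then
\begin{equation}\label{guard}
|s'|\le 2c\qquad\text{and}\qquad |u'-u|=2c\,(y-y').
\end{equation}

Next let $[t]$ denote $t$ clipped to the interval $[-\varrho,\varrho]$, where $\varrho=\frac14(y-2|x|)_+$. The following maps $M$ are the identity outside $W[-\frac12,\frac12]$ and lie in $\NN$ by Lemma \ref{factor}(a):
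\[
\begin{array}{ll@{\qquad}ll}
\text{\emph{shift} by } b: & (x+[b],\,y), & \text{\emph{kick}}: & (x,\,y+[x]),\\[2pt]
\text{\emph{damper}}: & (x-[x/2],\,y), & \text{\emph{test}}: & (x,\,y-[(|x|-\frac14)_+]),\\[2pt]
&& \text{\emph{brake}}: & (x,\,y-[(L-y)_+]).
\end{array}
\]
If $|s|\le1/100$ and $y$ is large, the clipping has no effect.

\paragraph{Long gates.}
Let $w=\min\{1,y/8\}$. For an integer $q\ge1$ let $\lambda=2^{q-1}$, $\mu=4^q$ and $\nu=\mu/\lambda=2^{q+1}$. We use three types of maps $\Gamma(x,y)=(X,Y)$, each with two constants $\beta,\ell$:
\[
\begin{array}{c|l|l|c|c}
\text{type}& X & Y & \beta & \ell\\ \hline
\mathrm{I} & \max\{x/4,\ \lambda(x+2w),\ \mu x\} & \lambda y & 5/(4\nu) & 0\\
\mathrm{II} & \max\{x/4,\ x+2w,\ 4x-6y\} & y & 37/16 & 2\\
\mathrm{III} & \max\{x+\min\{w,\,x+5y/4\},\ 4x\} & y+2(-X)_+ & 5/16 & 0
\end{array}
\]
On the two boundary rays of the \emph{middle wedge} $W[-\frac54,\beta]$, the value of $\Gamma$ does not change if $w$ is replaced by $0$. The left ray is mapped linearly to a ray with direction in $[-\frac5{14},0)$, and the right ray to the ray with direction $\ell+\frac54$. Define $G=\Gamma$ on the middle wedge and $G=S$ outside $W[-\frac74,\ell+\frac34]$. On each of the two remaining wedges, called the \emph{gaps}, let $G$ be the linear map that makes it continuous.

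\begin{lemma}\label{long}
Each of these maps $G$ is a gate. If $|s|,|s'|<1/4$, then $\widehat G(s,y)=(s',y')$ holds exactly when the orbit of $((s-1)y,y)$ under $\Gamma$ reaches $((\ell+1+s')y',y')$.
\end{lemma}

\begin{proof}
Let $G_0$ be the map obtained by replacing $w$ with $0$. It is homogeneous and preserves the order of rays, so $G_0\in\NN$ by Lemma \ref{factor}(b). In each type, $X$ is strictly increasing in $x$, and $Y$ depends only on $X$ and $y$. Hence $G_0^{-1}G$ maps each horizontal line increasingly onto itself. So $G\in\NN$ by Lemma \ref{factor}(a).

Every step raises the direction by at least $w/y$. In the gaps this follows from the images of their boundary rays. In the middle wedge it follows from the table; in type III, the points with $x+5y/4<w$ have direction below $-1$ and are mapped to direction at least $-5/14$. Thus a half-orbit can stay in the middle wedge only if its heights are unbounded.

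Heights do not decrease in the middle wedge, so this is impossible in backward time. In forward time $x$ eventually becomes positive: in type I we have $X\ge x/4$, and $X>0$ once $x>-2w$; in the other types $x$ grows by at least $w$ in every step after the first. From then on, either the height is constant or the direction is multiplied by at least $4$ in each step. Hence $G$ is a gate.

A passage with $|s|<1/4$ skips the left gap and enters the middle wedge at $((s-1)y,y)$. It follows $\Gamma$ until its direction lies in $(\beta,\ell+\frac54]$. If it is then inside the right gap, its next direction lies in $(\ell+\frac54,\ell+\frac74)$, so that $|s'|>1/4$. Otherwise it continues under $S$. Further iterates of $\Gamma$ have direction above $\ell+\frac54$, which completes the proof.
\end{proof}

We define the \emph{amplifier} $A_q$ as the gate of type I followed by the scaler by $1/\lambda$. The \emph{twist} $T$ is the gate of type II. The \emph{squarer} $Q$ is the kick followed by the gate of type III. Let
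\[
\chi(y)=y+2\sum_{j\ge1}(y-j)_+ .
\]
This function interpolates $y^2$ linearly between nonnegative integers. From now on, $N$ denotes a power of $4$.

\begin{example}
Let $(s,y)=(0,16)$. In type I with $q=2$, the abscissae are $-16,-4,-1,2,32,512$, and the height doubles five times to $512$. So $\widehat A_2(0,16)=(0,256)$. In type III, the abscissae are $-16,-15,\dots,0,1,4,16,64,256$, and the height grows to $16+2(15+\dots+1)=256$. The two gates differ at nearby heights $16\eta$: the amplifier keeps the factor $\eta$, while the squarer approximately squares it.
\end{example}

\begin{lemma}\label{formulas}
The following hold for passages $(s,y)\mapsto(s',y')$ with $y$ sufficiently large.
\begin{enumerate}
\item[(a)] For all phases, $y'\asymp y^q$ for $A_q$, $y'=y$ for $T$, and $y'\asymp y^2$ for $Q$.
\item[(b)] Let $y=N\eta$ and $|s|,|\eta-1|\le\frac1{100}$. For $A_q$ we have $y'=N^q\eta$ and $s'=s+2(1-\eta)/\eta$.
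\item[(c)] Let $y,s$ be as in (b). For $T$, if $|\fr y|\le\frac1{100}$ or $|s'|\le\frac1{100}$, then $s'=s+2(1-\eta-\fr y)/\eta$.
\item[(d)] For $Q$, let $|s|\le\frac1{100}$ and $v=\chi(y)+sy$. If $|s'|\le\frac1{100}$, then $y'=v$. If $|\fr y|\le\frac1{100}$ and $|v/N-1|\le\frac1{100}$, then $y'=v$ and $1+s'=N(1-\fr y)/v$.
\end{enumerate}
\end{lemma}

By (\ref{mirror}), part (b) also says that $A_q^*$ takes the height $N^q\eta$ to $N\eta$ and adds the same amount $2(1-\eta)/\eta$ to the phase, provided that $|\eta-1|$ and the modulus of the resulting phase are at most $\frac1{100}$.

\begin{proof}
For large $y$ we have $w=1$ throughout. In type I the abscissa evolves under
\[
\gamma(x)=\max\{x/4,\lambda(x+2),\mu x\}.
\]
This equals $x/4$ for $x\le-8/3$ and $\mu x$ for $x\ge2/3$. So there is a continuous, positive, strictly decreasing function $h$ on $(0,\infty)$ such that
\begin{equation}\label{h}
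\gamma^k(-t)=\mu^kh(t)\qquad\text{whenever }\gamma^k(-t)\ge2/3.
\end{equation}
For $t\ge1$ it satisfies $h(4t)=h(t)/\mu$, and hence $h(t)\asymp t^{-q}$.

(a) A passage visits each gap at most once, and such a step changes the height by a bounded factor. So do the scaler and the kick. The passage enters the middle wedge at an abscissa $-t$ with $t\asymp y$. In type I it leaves after $k$ steps, where $\mu^kh(t)\asymp\lambda^ky$. Thus $2^k\asymp y$ and $y'\asymp\lambda^ky\asymp y^q$. In type II every step preserves the height. In type III the height grows by $t^2+O(t)$.

(b) Let $N=4^n$ and $t=(1-s)\eta$. In $n$ steps the abscissa goes from $-Nt$ to $-t$. The next step takes it to $\lambda(2-t)$, and $n$ more steps take it to $\lambda N^q(2-t)$. The height is then $\lambda^{2n+1}y=\lambda N^q\eta$. By Lemma \ref{long}, $1+s'=(2-t)/\eta$, and the scaler removes the factor $\lambda$.

(c) With the same $t$, the abscissa reaches $-t$. It then grows in steps of $2$ until it equals $2y+z$, where $z\in[\frac23,\frac83)$ and $z\equiv-t-2y\pmod 2$. From then on $x-2y$ is multiplied by $4$ in each step. If $|\fr y|\le\frac1{100}$, then $z=2-t-2\fr y$, and Lemma \ref{long} gives $1+s'=z/\eta$. If $|s'|\le\frac1{100}$, then Lemma \ref{long} shows that $z$ and $(1+s')\eta$ differ by a power of $4$. Both lie in $[\frac23,\frac83)$, so they are equal. The small number $(2-t-z)/2$ is congruent to $y$ modulo $1$, so it equals $\fr y$. In both cases the formula follows.

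(d) After the kick, the passage enters the middle wedge at $(-y,y+sy)$. The abscissa grows in steps of $1$ until it equals the number $z\in[\frac13,\frac43)$ congruent to $-y$ modulo $1$. The height is then $v$. From then on the abscissa is multiplied by $4$ and the height is constant. If $|\fr y|\le\frac1{100}$, then $z=1-\fr y$. Both claims follow from Lemma \ref{long}.
\end{proof}

We also have to control the amplifiers at heights that are not close to a power of $4$. Call a passage \emph{regular} if $|s|,|s'|\le2c$.

\begin{lemma}\label{order}
For every $q_0\ge2$ there are a rational $c\in(0,1/200]$ and $\theta>0$ such that the following hold for regular passages of sufficiently large height.
\begin{enumerate}
\item[(a)] If two passages through $A_q$, $q\le q_0$, start at heights $y_1\le y_2$, then $y_2'/y_1'\ge y_2/y_1$. Equality holds if $y_2/y_1\le1+\theta$.
\item[(b)] If passages through $A_1$ and $A_2$ start at heights $y_1$ and $y_2$ with $|y_2/y_1-1|\le\theta$, then $|y_1/N-1|\le1/200$ for some $N$.
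\end{enumerate}
\end{lemma}

\begin{proof}
With $h$ from (\ref{h}), let $\kappa_q(t)=\log_\nu(t/h(t))$ for $t\ge1$. This function is continuous and strictly increasing, and $\kappa_q(4t)=\kappa_q(t)+2$. In particular it is uniformly continuous in $\log t$. By Lemma \ref{long}, a regular passage with $k$ steps in the middle wedge satisfies
\[
y'=\lambda^{k-1}y,\qquad k=\kappa_q((1-s)y)+\log_\nu\frac{1+s'}{1-s}.
\]
Given $\delta\in(0,1/4)$, we can therefore choose $c$ so small that $|k-\kappa_q(y)|\le\delta$ for all $q\le q_0$. Then $k$ is the integer nearest to $\kappa_q(y)$. It is nondecreasing in $y$, and it is the same for two regular passages whose heights have ratio close to $1$. This proves (a).

From $\gamma(-1)=\lambda$, $\gamma(-2)=0$ and $\gamma(0)=2\lambda$ we get
\[
\kappa_q(1)=1,\qquad \kappa_q(2)=\frac{3q+1}{q+1}.
\]
Hence on $[1,4)$ the function $\kappa_1$ is an integer only at $1$ and $2$, while $\kappa_2(2)=7/3$. So $\kappa_1$ and $\kappa_2$ are simultaneously integers only at powers of $4$. By periodicity and compactness, (b) holds if $\delta$ and $\theta$ are small enough.
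\end{proof}

\subsection{Reading a Diophantine equation from digits}

By adding unknowns for intermediate results and for their negatives, we replace $P=0$ with an equisolvable system in integer unknowns $a_1,\dots,a_r$ whose equations have the forms
\begin{equation}\label{system}
a_i=1,\qquad a_i+a_j=0,\qquad a_i+a_j+a_l=0,\qquad a_ia_j+a_l=0 .
\end{equation}
Write
\[
\Bigl(1+\sum_{i=1}^r a_it^{3^i}\Bigr)^2=1+\sum_{p\ge1}B_pt^p .
\]
Then $B_{3^i}=2a_i$, $B_{2\cdot3^i}=a_i^2$, and $B_{3^i+3^j}=2a_ia_j$ for $i\ne j$. All other $B_p$ vanish. After doubling, each equation in (\ref{system}) therefore reads
\begin{equation}\label{linear}
\sum_p g_pB_p=b,
\end{equation}
with integers $g_p\ge0$ and $b$, where only multiples $p$ of $3$ with $3\le p\le2\cdot3^r$ occur. Put $J=2\cdot3^r+1$ and $K=J+1$.

For $|\eta-1|<1/2$ and $p\ge1$ define
\[
D_p(\eta)=N\fr{N^{p-1}\eta},\qquad d_p(\eta)=D_p(\eta)-\fr{N^p\eta}.
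\]
Each $d_p$ is an integer with $|d_p|\le N$, and $d_p=0$ if $|D_p|\le1/3$. By telescoping,
\begin{equation}\label{digits}
\eta=1+\sum_{p=1}^J d_p(\eta)N^{-p}+O(N^{-J}).
\end{equation}
We use two systems of equations in $D_2,\dots,D_J$.
\begin{itemize}
\item $\mathcal A$ consists of $D_p=0$ for all $2\le p\le J$ other than $3,9,\dots,3^r$.
\item $\mathcal B$ consists of $D_p=0$ for all $2\le p\le J$ not divisible by $3$, and of $\sum_pg_pD_p=b$ for each equation (\ref{linear}).
\end{itemize}
Both contain $D_2=0$. Asymptotic notation below refers to $N\to\infty$, with $P$ and the parameters fixed.

\begin{lemma}\label{arith}
Suppose that for arbitrarily large $N$ there are numbers $\eta,\zeta=1+O(N^{-2})$ with $\zeta=\eta^2+O(N^{-J})$, such that $\eta$ satisfies $\mathcal A$ and $\zeta$ satisfies $\mathcal B$ up to errors of at most $1/3$. Then $P$ has an integer zero.
\end{lemma}

\begin{proof}
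Put $a_i=d_{3^i}(\eta)$. All other $d_p(\eta)$ with $p\le J$ vanish. So (\ref{digits}) gives
\[
\zeta=1+\sum_pB_pN^{-p}+O(N^{-J}),\qquad |B_p|\le2N^2.
\]
Compare this with (\ref{digits}) for $\zeta$. Only multiples of $3$ occur in either expansion. If $p<J$ were the first index with $B_p\ne d_p(\zeta)$, then $N^{-p}=O(N^2N^{-p-3})+O(N^{-J})$, which fails for large $N$. Hence, for multiples $p<J$ of $3$,
\[
D_p(\zeta)=B_p+D_{p+1}(\zeta)/N=B_p+O(1/N).
\]
So the equations (\ref{linear}) hold up to $1/3+o(1)$. Both sides are integers, so they hold exactly.
\end{proof}

For $(\mathcal D,k)=(\mathcal A,K)$ or $(\mathcal B,2K)$, we now build a gate that checks $\mathcal D$. The \emph{block} of an equation $\sum_pg_pD_p=b$ of $\mathcal D$ consists of $g_p$ copies of the triple $A_{p-1},T,A_{p-1}^*$ for each $p$, followed by the shift by $2b$. The \emph{initial block} is $A_1,A_2,A_2^*$; for it we put $g_p=b=0$. The \emph{checker} $E(\mathcal D,k)$ is the concatenation
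\[
A_k^*,\ \text{test},\ \text{initial block},\ \text{test},\ \text{first block},\ \text{test},\ \dots,\ \text{last block},\ \text{test},\ A_k,\ \text{damper},
\]
with a guard inserted before and after every amplifier, mirrored amplifier, twist, shift, test and damper.

Suppose that a block is entered at height $N\eta$, that its guards act trivially, and that the formulas of Lemma \ref{formulas}(b),(c) apply. If it contains $j$ amplifiers, mirrored amplifiers and twists in total, then it preserves the height and changes the phase by an amount $\sigma$ with
\begin{equation}\label{block}
N\eta\,\sigma=-2\Bigl(\sum_pg_pD_p(\eta)-b+jD_1(\eta)\Bigr).
\end{equation}

\begin{lemma}\label{checker}
The checker $E(\mathcal D,k)$ has the following properties.
\begin{enumerate}
\item[(a)] Let $\eta=1+O(N^{-2})$ satisfy $\mathcal D$ up to $O(1/N)$, and let $D_p(\eta)=O(1)$ for $p\le J$. Let $s=O(N^{-3/2})$. For any $c,m$ and large $N$, the checker maps $(s,N^k\eta)$ to $(s/2+O(N^{-2}),N^k\eta)$.
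\item[(b)] Let $c$ be given by Lemma \ref{order} for $q_0=2K$. Consider a sequence of passages $(s,y)\mapsto(s',y')$ that are regular in every constituent gate, and whose heights between gates all tend to infinity. Then eventually $y'\le y$. If moreover $y'/y=1-O(y^{-K/k})$, then eventually $y=N^k\eta$, where $\eta=1+O(N^{-2})$ satisfies $\mathcal D$ up to $1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We proceed by induction along the checker. All phases are $O(1/N)$, and at a twist $\fr y=D_p(\eta)/N=O(1/N)$. So the guards act trivially and Lemma \ref{formulas} applies. By (\ref{block}), every block changes the phase by $O(N^{-2})$, and so do $A_k^*$ and $A_k$. At each test the offset is therefore $O(N^{-1/2})$, and the test acts trivially. Finally, the damper halves the phase.

(b) We call the heights after $A_k^*$ and before $A_k$ \emph{base heights}, except for those between an amplifier and its mirror within a block. Guards, tests, shifts, twists, the damper and $A_1$ do not raise heights. By Lemma \ref{order}(a), two regular passages through an amplifier keep the order of their heights. By (\ref{mirror}), an amplifier and its mirror, with the gates between them, therefore do not raise the height. So the base heights do not increase. The same argument for $A_k^*$ and $A_k$ gives $y'\le y$.

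Now let $\varepsilon=y^{-K/k}$ and assume $y'/y=1-O(\varepsilon)$. By the inequality in Lemma \ref{order}(a), all base heights agree up to a factor $1+O(\varepsilon)$. By its equality case, so do the heights between any amplifier and its mirror in a block. By Lemma \ref{order}(b) for the initial block, the base heights are within a factor $1\pm(1/200+o(1))$ of some $N$. Lemma \ref{formulas}(b) now gives $y=N^k\eta$ with $|\eta-1|\le1/200+o(1)$. Thus $\varepsilon\asymp N^{-K}$. The base heights are $N\eta(1+O(\varepsilon))$, and the heights after $A_q$ in a block are $N^q\eta(1+O(\varepsilon))$.

By (\ref{guard}), each guard changes the phase by $O(\varepsilon)$. Lemma \ref{formulas}(c) applies to every twist, because the passage is regular. Its formula also shows that the height there is within $1/10$ of an integer. So after $A_{p-1}$ the quantity $\fr{\cdot}$ read by the twist is
\[
\fr{N^{p-1}\eta}+O(N^{J-1}\varepsilon)=D_p(\eta)/N+O(N^{-2}).
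\]
Hence (\ref{block}) holds up to $O(1/N)$. A test lowers the height by $(|u|-\frac14)_+$, and this loss is $O(N\varepsilon)$. So $|u|\le\frac14+o(1)$ at every test. Each block lies between two tests, which gives
\begin{equation}\label{nearly}
\Bigl|\sum_pg_pD_p(\eta)-b+jD_1(\eta)\Bigr|\le\tfrac14+o(1).
\end{equation}
For the initial block this says $|D_1|\le\frac1{12}+o(1)$. Since $D_1=N(\eta-1)$, it follows that $D_2=ND_1$. The block of $D_2=0$ then gives $(N+3)|D_1|\le\frac14+o(1)$. So $D_1=O(1/N)$, that is, $\eta=1+O(N^{-2})$. Now (\ref{nearly}) proves the remaining claim.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof (Theorem \ref{reduction})]
Let $\Sigma$ be the concatenation
\[
E(\mathcal A,K),\quad Q,\quad E(\mathcal B,2K),\quad Q^*,\quad\text{guard}.
\]
Let $G$ consist of $L$ copies of the pair (guard, brake), followed by $\Sigma$. Let $F$ be the network obtained from $G$ by Lemma \ref{close}.

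\medskip
(a) Fix a solution of (\ref{system}). For large $N$ put
\[
\eta_0=1+\sum_{i=1}^r a_iN^{-3^i},\qquad Y=N^K\eta_0\in\Z,\qquad \tau=N^{-3/2}.
\]
We write heights near $Y$ as $Y+e$ and heights near $Y^2$ as $Y^2+Ye$, and use $(s,e)$ as coordinates in both cases. Suppose that $s,e=O(\tau)$. Then the initial guards and brakes and the final guard act trivially.

The two heights equal $N^K(\eta_0+O(N^{-K}))$ and $N^{2K}(\eta_0^2+O(N^{-K}))$. The coefficients $a_i$ of $\eta_0$ and $B_p$ of $\eta_0^2$ do not depend on $N$. For $p\le J$, the values $D_p$ therefore equal the corresponding coefficients up to $O(1/N)$. By Lemma \ref{checker}(a), each checker acts as
\[
(s,e)\mapsto(s/2+O(N^{-2}),\,e).
\]

Since $\chi(Y+e)=Y^2+2Ye+|e|$, Lemma \ref{formulas}(d), with $N^{2K}$ in place of $N$, shows that $Q$ acts as
\[
(s,e)\mapsto(-e,\,s+2e)+O(N^{-2}).
\]
For $Q^*$ at height $v=Y^2+Ye$, define $\tilde e$ and $\tilde s$ by
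\[
1-s=N^{2K}(1-\tilde e)/v,\qquad v=\chi(Y+\tilde e)-\tilde s\,(Y+\tilde e).
\]
Then $(\tilde s,\tilde e)=(2s-e,\,s)+O(N^{-2})$. By Lemma \ref{formulas}(d), $\widehat Q(-\tilde s,Y+\tilde e)=(-s,v)$. So by (\ref{mirror}), $Q^*$ maps $(s,e)$ to $(\tilde s,\tilde e)$.

Composing the four maps, we find that $\widehat G$ acts as
\[
(s,e)\mapsto(-s/2-3e,\,-e/2)+O(N^{-2}).
\]
As $N^{-2}=o(\tau)$, it maps the rectangle $|s|\le8\tau$, $|e|\le\tau$ into itself for large $N$. By Brouwer's theorem it has a fixed point, and Lemma \ref{close} gives a nonzero periodic point of $F$.

\medskip
(b) Suppose that $P$ has no integer zero. Choose $c$ by Lemma \ref{order} for $q_0=2K$. Write $\log^+y=\max\{0,\log y\}$. By Lemma \ref{formulas}(a), (\ref{mirror}) and (\ref{low}), every constituent gate of $\Sigma$ satisfies
\begin{equation}\label{coarse}
\log^+y'\le\xi\log^+y+C_0
\end{equation}
for all passages. Here $\xi$ equals $q$, $1/q$, $2$, $1/2$ for $A_q$, $A_q^*$, $Q$, $Q^*$ respectively, and $\xi=1$ for the other gates. The product of these exponents along $\Sigma$ is $1$. The constant $C_0$ and the number of gates do not depend on $m$.

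We claim that for large $m$ there is $y_*$ such that $\widehat\Sigma$ strictly lowers every height $y\ge y_*$. Otherwise there are passages whose initial heights $y_0$ tend to infinity and whose final heights satisfy $y_4\ge y_0$. By (\ref{coarse}), all heights between gates tend to infinity as well. If some guard divided the height by $m$, then (\ref{coarse}) would give
\[
\log y_4\le\log y_0+C_1-C_2\log m
\]
with constants $C_1,C_2>0$ independent of $m$. We fix $m$ with $C_2\log m>C_1$, which excludes this. Then every guard is entered, and hence left, with $|s|\le2c$. So the passages are regular in every constituent gate.

Let $y_1,y_2,y_3$ be the heights after $E(\mathcal A,K)$, $Q$ and $E(\mathcal B,2K)$. By Lemma \ref{formulas}(d), a regular passage through $Q$ has $|\sqrt{y'}-y|\le1$. Together with (\ref{mirror}) and the first claim of Lemma \ref{checker}(b), this gives
\[
y_0\le y_4\le\sqrt{y_3}+1\le\sqrt{y_2}+1\le y_1+2\le y_0+2 .
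\]
Thus $y_1/y_0=1-O(y_0^{-1})$, $y_3/y_2=1-O(y_2^{-1/2})$, and $y_2=y_0^2+O(y_0)$. By Lemma \ref{checker}(b),
\[
y_0=N^K\eta,\qquad y_2=\tilde N^{2K}\zeta,
\]
where $N,\tilde N$ are powers of $4$, and $\eta=1+O(N^{-2})$ and $\zeta=1+O(\tilde N^{-2})$ satisfy $\mathcal A$ and $\mathcal B$ up to $1/3$. The relation $y_2=y_0^2+O(y_0)$ forces $\tilde N=N$ and $\zeta=\eta^2+O(N^{-K})$. By Lemma \ref{arith}, $P$ has an integer zero. This contradiction proves the claim.

It remains to treat bounded heights. By (\ref{low}), there is $C\ge1$ such that $\widehat\Sigma$ multiplies heights below $y_*$ by at most $C$. Choose $L$ with $C(7/8)^L<1$ and $L\ge2Cy_*$. A pair (guard, brake) never raises the height. For $y\le L/2$ it multiplies the height by at most $7/8$: either the guard divides by $m$, or the brake is entered with $|s|\le1/4$, where $\varrho\ge y/8$.

Let $y$ be the height at the entrance of $G$, and $\tilde y\le y$ the height at the entrance of $\Sigma$. If $\tilde y\ge y_*$, the final height is less than $\tilde y$. If $\tilde y<y_*$, the final height is at most $C\tilde y$. For $y\le L/2$ this is at most $C(7/8)^Ly<y$, and for $y>L/2$ it is less than $Cy_*<y$. So $\widehat G$ lowers every height, and $F$ is globally asymptotically stable by Lemma \ref{close}.
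\end{proof}

\begin{proof}[Proof (Theorem \ref{main})]
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, it is undecidable whether a polynomial with integer coefficients has an integer zero. The polynomials with a zero are recursively enumerable, so those without one are not. By Theorem \ref{reduction}, $P$ has no integer zero exactly when $F\in\mathcal C$ for some $c,m,L$. Hence $\mathcal C$ is not recursively enumerable.

The globally asymptotically stable networks and the globally convergent networks both form such a set $\mathcal C$. Finally, $\phi_a(t)=t_+-a(-t)_+$ turns each network in $\NN$ into a ReLU network of width four.
\end{proof}

\subsection{Discussion}

\begin{remark}\label{widthone}
Both problems are decidable at width one, in every dimension. Such a network has the form $F=\alpha\circ g$, with $g$ real-valued and $\alpha$ affine. The map $f=g\circ\alpha$ of $\R$ is monotone and PL, and it fixes $p=g(0)$. We have $F^{k+1}=\alpha\circ f^k\circ g$ and $f^{k+1}=g\circ F^k\circ\alpha$. So $F$ is globally convergent exactly when all orbits of $f$ tend to $p$. As $f^2$ is nondecreasing, this holds exactly when $|f^2(t)-p|<|t-p|$ for all $t\ne p$. This condition is decidable, and it implies stability.
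\end{remark}

We also record what the construction does not give.
\begin{enumerate}
\item It uses several leaky slopes. We do not treat width two with one fixed slope, or ReLU networks of width two or three.
\item It uses the unboundedness of the plane, since large solutions of $P=0$ are found far from the origin. We do not settle whether stability on a compact invariant polygon is decidable.
\item It does not settle the planar case of nilpotence, the fourth property studied in \cite{BBKT}, which asks for a uniform bound on the time needed to reach $0$.
\end{enumerate}

\section{Mortality and Lyapunov functions}

\begin{theorem}\label{mortal}
Mortality is undecidable for PL maps of the plane. Global asymptotic stability is undecidable for networks in $\NN_0$ even under the promise that $0$ is locally asymptotically stable.
\end{theorem}

\begin{proof}
Call a pair of an integer $j\ge1$ and a rational $\varepsilon>0$ a \emph{certificate} for $F\in\NN_0$ if
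\[
\|F^j(z)\|\le\|z\|/2\qquad\text{whenever }\|z\|\le2\varepsilon .
\]
This condition is decidable and implies local asymptotic stability. Conversely, let $0$ be locally asymptotically stable. Then the orbits of a small ball stay where $F$ is homogeneous and tend to $0$ uniformly, so a certificate exists.

An algorithm for the promise problem could therefore be run on every network for which a certificate has been found. It would enumerate the globally asymptotically stable networks, contrary to Theorem \ref{main}.

Next let $\pi_\varepsilon(z)$ be obtained by clipping both coordinates of $z$ to $[-t,t]$, where $t=2(\|z\|-\varepsilon)_+$. This PL map does not increase norms, vanishes for $\|z\|\le\varepsilon$, and is the identity for $\|z\|\ge2\varepsilon$. Let $\mathcal C$ be the set of networks with a certificate for which $\pi_\varepsilon\circ F^j$ is mortal.

If $F$ is globally asymptotically stable, then every orbit of $\pi_\varepsilon\circ F^j$ enters the ball of radius $2\varepsilon$ and is mapped to $0$ in the next step. So $F\in\mathcal C$. A nonzero periodic orbit of $F$ avoids this ball for every certificate, so a network with such an orbit is not in $\mathcal C$. If mortality were decidable, $\mathcal C$ would be recursively enumerable, again contrary to Theorem \ref{main}.
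\end{proof}

Stability is often certified by training a second network as a Lyapunov function, see for example \cite{Dai}. The next result applies to all candidates that are ReLU networks, polynomials or piecewise rational functions, of any size and with arbitrary real coefficients.

\begin{corollary}\label{lyap}
There is a globally asymptotically stable $F\in\NN_0$ for which no semialgebraic function $V:\R^2\to\R$ satisfies $V(F(z))<V(z)$ for all $z\ne0$.
\end{corollary}

\begin{proof}
Given $F$ and a formula with free real coefficients, it is decidable whether some choice of the coefficients defines the graph of such a function $V$ \cite{Tarski}. So the networks that admit such a $V$ are recursively enumerable. None of them has a nonzero periodic point. By Theorem \ref{main}, they do not include all globally asymptotically stable networks.
\end{proof}

\section{Conclusion}

Global asymptotic stability, global convergence and mortality are undecidable for continuous piecewise affine maps of the plane. This settles the planar case of these three problems, which was left open in \cite{BBKPT,BBKT}. For the first two, undecidability holds for homeomorphisms computed by leaky ReLU networks of width two, and neither the dimension nor the width can be lowered. For these networks, no sound and effectively checkable system of stability certificates is complete.

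\end{document}
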